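\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\U}{\mathbf{U}}

\title{Analytic continuation in the replica approach\\ to convex portfolio optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the replica trick, taken literally, is correct for the optimization of large portfolios with Gaussian returns under budget and return constraints. The result covers Expected Shortfall, the absolute deviation and every other additive convex risk measure with a Lipschitz loss, at every temperature and every ratio $r=N/T<1$. The growth rates of the integer moments of the partition function have a unique analytic continuation in Carlson's class. It reaches $n=0$ without meeting a singularity, and its derivative there gives the quenched free energy. For general convex risk measures, already at finite $N$, the replica action is geodesically convex in the overlap matrix, so that its only stationary point is replica symmetric and stable. Varga-Haszonits, Caccioli and Kondor conjectured that convexity of the objective is enough to justify the continuation. We show that this is false in general: the trick can fail when either additivity or cash invariance is removed.
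\end{abstract}

\section{Introduction}

The replica method computes the average logarithm of a random partition function $Z$ in three steps. One finds the exponential growth rate of $\EE Z^n$ for positive integers $n$, continues it analytically in $n$, and differentiates at $n=0$. In portfolio theory the method has been applied to Expected Shortfall (ES) \cite{CKM}, to the absolute deviation \cite{CM} and to the variance \cite{VCK}.

For the variance, Varga-Haszonits, Caccioli and Kondor \cite{VCK} solved the saddle point equations for the full overlap matrix. They found a single solution, which is replica symmetric and has a positive Hessian. They conjectured that convexity of the objective function is what makes the analytic continuation unique and correct, and suggested that the method might be given a rigorous foundation for convex risk measures. The present paper answers this question.

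The difficulty has been understood since the work of van Hemmen and Palmer \cite{vHP}. Carlson's theorem can make a continuation unique, but the thermodynamic limit can create a phase transition in $n$, below which the integer moments say nothing. This happens in the random energy model \cite{OK} and in the Sherrington--Kirkpatrick model, whose real moments were computed in \cite{Tal07}. The continuation has also been examined in simple models with explicit moments \cite{Shi}.

For convex problems, the rigorous literature confirms the \emph{predictions} of the method at $n=0$ by other means. These include Gaussian comparison \cite{Sto,TOH} and the cavity method \cite{ST,Tal11,EK}. The closest result at positive temperature is that of Barbier, Chen, Panchenko and S\'aenz \cite{BCPS}. They treat $n=0$, a smooth loss and a Gaussian prior, and assume that the saddle point is unique. Overlap concentration for log-concave Gibbs measures is proved in \cite{BPS}. Large deviations, which correspond to $n\neq0$, are known rigorously for a quadratic problem \cite{FLD,DZ}, and were recently computed with replicas for regularized regression \cite{BCCV}. We know of no earlier proof, for a non-quadratic model of this kind, that the continuation itself is legitimate.

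We prove that it is legitimate for risk measures that are cash invariant and additive over the observations, with a Lipschitz loss (Theorem \ref{main}). The uniqueness, symmetry and stability found in \cite{VCK} at integer $n$ do not even need additivity (Theorem \ref{finite}). Convexity alone, however, is not enough (Theorem \ref{counter}). There is a convex objective whose integer moments are asymptotically those of the variance but whose free energy is different. There is another with a first order transition at some $n\in(0,1)$.

The positive results rest on the Gaussian (B)-inequality of Cordero-Erausquin, Fradelizi and Maurey \cite{CFM}, which was anticipated by Brascamp and Lieb (see \cite{CE}). It fails for general non-symmetric convex sets \cite{NT}, but is restored by optimizing over translations \cite{Amm}; see also \cite{MNT}, and \cite{HLRV} for equality cases. Cash invariance supplies exactly this centering. Our main new ingredient is a version of the inequality in a non-integer number $n$ of dimensions (Lemma \ref{curv}). Together with a complementary inequality for $n\le1$, it excludes any singularity between $n=\infty$ and $n=0$.

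The paper is organized as follows. Sec.~2 sets up the model and states the main theorem. Sec.~3 carries out the replica method, with a proof for each step. Sec.~4 contains the counterexamples, and Sec.~5 is a summary.

\section{Convex risk minimization as a statistical physics model}

Suppose that we observe $T$ independent Gaussian vectors of returns, with an arbitrary positive definite covariance matrix. The portfolios that satisfy the budget and return constraints form an affine space. Let $N$ be its dimension and $\nu>0$ the smallest true variance attained on it. In coordinates $v\in\R^N$ that are centered at the minimizer and whiten the covariance, a portfolio has true variance $\nu+|v|^2/N$. The fluctuation of its return in period $t$ is
\begin{equation}\label{ut}
u_t=\sqrt\nu\,y_t+z_t\cdot v/\sqrt N,
\end{equation}
where the $y_t\in\R$ and $z_t\in\R^N$ are independent and standard normal. We let $T\to\infty$ with $N/T\to r\in(0,1)$ and $\nu$ fixed.

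An empirical convex risk measure $\rho$ is a convex, permutation invariant function of the $T$ returns that is cash invariant: $\rho(u+c\one)=\rho(u)-c$. When the sample mean return is fixed, minimizing $\rho$ amounts to minimizing the deviation $\rho(u)+\bar u$, where $\bar u=T^{-1}\sum_tu_t$. The deviation depends only on the centered sample. We condition on the sample means of the securities, which enter the return constraint and hence $\nu$. They are independent of the centered sample, so \eqref{ut} remains a valid description.

We call the risk measure \emph{additive} if its deviation has the form $\min_\epsilon T^{-1}\sum_tV(u_t+\epsilon)$, as for optimized certainty equivalents \cite{BT}. We assume that $V$ is convex and that, for some constant $C_0$,
\begin{equation}\label{growth}
|u|/C_0-C_0\le V(u)\le C_0(1+u^2).
\end{equation}
The variance corresponds to $V=u^2$, and the absolute deviation from the median to $V=|u|$. ES at level $\alpha$ corresponds to $V=u_++\frac{\alpha}{1-\alpha}u_-$ \cite{RU}. As in \cite{CKM}, the variable $\epsilon$ is included in the partition function:
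\begin{equation}\label{Z}
Z=\int_{\R^N}dv\int_\R d\epsilon\,\exp\Big(-\sum_tV(u_t+\epsilon)\Big).
\end{equation}
The inverse temperature has been absorbed into $V$.

We now write down the replica symmetric formula. Let $\gamma_q$ be the centered normal density of variance $q$. For $\Delta>0$ put
\[
\psi(x)=-\ln\int\gamma_\Delta(u-x)e^{-V(u)}du,\qquad \theta=\psi',\qquad w=\psi'',\qquad p=x-\Delta\theta .
\]
For real $n\ge0$, $q>0$ and $m\in\R$, let $\E$ denote the average over $x$ with density proportional to $e^{-n\psi(x)}\gamma_q(x-m)$. The symbol $\EE$ is reserved for the average over samples. The saddle point equations for $(\Delta,q,m)$ are
\begin{equation}\label{RS}
\E\theta=0,\qquad \Delta\,\E w=r,\qquad q\Cov(p,\theta)=\nu\Cov(x,\theta),
\end{equation}
and the action per replica is
\begin{equation}\label{G}
G=-\frac2n\ln\int e^{-n\psi(x)}\gamma_q(x-m)\,dx-r\ln\Delta-\frac rn\ln\Big(1+\frac{n(q-\nu)}{\Delta}\Big),
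\end{equation}
extended to $n=0$ by continuity. With $G$ evaluated at the solution of \eqref{RS}, we set
\begin{equation}\label{phi}
\varphi(n)=\frac n2\big[r\ln(2\pi e)-G\big].
\end{equation}

\begin{theorem}\label{main}
Let $V$ be convex and satisfy \eqref{growth}, and let $0<r<1$, $\nu>0$.

\emph{(a)} For every $n\ge0$ the equations \eqref{RS} have exactly one solution. The function $\varphi$ is smooth on $[0,\infty)$, and
\[
\lim\frac1T\ln\EE Z^n=\varphi(n),\qquad \lim\frac1T\,\EE\ln Z=\varphi'(0).
\]

\emph{(b)} Suppose also that $V$ is Lipschitz. Then $\varphi$ extends holomorphically to a neighbourhood of $[0,\infty)$ and to a half-plane $\operatorname{Re}n>n_0$, on which it is $O(|n|)$. Let $\tilde\varphi$ be any function that is holomorphic and $O(e^{\tau|n|})$ in a right half-plane, with $\tau<\pi$, and equals $\lim T^{-1}\ln\EE Z^n$ at all large integers $n$. Then $\tilde\varphi$ continues analytically along the real axis to $n=0$, the continuation is $\varphi$, and its derivative at $0$ is $\lim T^{-1}\EE\ln Z$.
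\end{theorem}

The variance is not Lipschitz, but for it the conclusion of (b) can be read off from \eqref{quad} below.

The minimal risk is recovered at low temperature. Let $H=\sum_tV(u_t+\epsilon)$, and let $Z_\beta$ be the partition function of $\beta H$. A dilation by $1/2$ about the minimizer of $H$ gives, by convexity,
\[
0\le\beta^{-1}\ln(Z_\beta/Z_{2\beta})-\min H\le (N+1)\beta^{-1}\ln2 .
\]
So the integer moments also determine $\lim T^{-1}\EE\min H$.

\section{The replica method}

We use two standard facts \cite{BL}. Marginals of log-concave functions are log-concave. A density $e^{-W}$ with $\nabla^2W\ge c$ satisfies the Poincar\'e inequality with constant $1/c$.

\subsection{An integer number of replicas}

The following lemma is the infinitesimal form of the (B)-inequality \cite{CFM}. We include a proof because we need a linear term and strictness.

\begin{lemma}\label{B}
Let $u\in\R^d$ have density proportional to $e^{-|u|^2/2}F(u)$, where $F$ is positive, integrable and log-concave. Let $\xi=u-\E u$. If $K$ is a symmetric matrix and $e$ is a vector, not both zero, then
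\[
\Var(\xi\cdot K\xi+e\cdot\xi)<2\,\E|K\xi|^2+|e|^2 .
\]
\end{lemma}

\begin{proof}
Take an independent copy $\xi'$ and put $\xi_\pm=(\xi\pm\xi')/\sqrt2$. Given $\xi_+$, the density of $\xi_-$ is the standard Gaussian density times an even log-concave function that vanishes at infinity. The same is then true of the density of $a\cdot\xi_-$ for any unit vector $a$. The extra factor is non-increasing in the absolute value of its argument and is not constant, so $\E[(a\cdot\xi_-)^2\mid\xi_+]<1$.

The two copies of $\xi\cdot K\xi+e\cdot\xi$ differ by $(2K\xi_++\sqrt2e)\cdot\xi_-$. Hence twice the variance is less than $\E|2K\xi_++\sqrt2e|^2=4\E|K\xi|^2+2|e|^2$.
\end{proof}

In this subsection the risk measure need not be additive. Let $F:\R^T\to(0,\infty)$ be log-concave, permutation invariant, invariant under $u\mapsto u+c\one$, and integrable on $\one^\perp$. It may be the Boltzmann weight of any convex deviation that is coercive on $\one^\perp$, or the integral over $\epsilon$ in \eqref{Z}. Put $Z=\int F(u)\,dv$.

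For $n$ replicas, the overlap $Q^{ab}=\nu+v^a\cdot v^b/N$ is the true covariance of portfolios $a$ and $b$. Let $\U$ be the $n\times n$ matrix of ones. The Wishart change of variables gives the exact formula $\EE Z^n=c_{N,n}\int_{Q>\nu\U}e^{-\mathcal G(Q)}dQ$, with
\[
\mathcal G(Q)=-\frac{N-n-1}2\ln\det(Q-\nu\U)-\ln\E_Q\prod_{a=1}^nF(u^a).
\]
Under $\E_Q$ the vectors $(u^a_t)_{a\le n}$, $t\le T$, are independent $\mathcal N(0,Q)$.

\begin{theorem}\label{finite}
Let $n+1<N<T$. Then $\mathcal G$ has a positive second derivative along every geodesic $Q_\tau=Q^{1/2}e^{\tau K}Q^{1/2}$, with $K\ne0$ symmetric. It has exactly one stationary point. This point is replica symmetric, and the Hessian there is positive definite.
\end{theorem}

\begin{proof}
We have $\det(Q-\nu\U)=(1-\nu\one^{\top}Q^{-1}\one)\det Q$. Along a geodesic, $\ln\det Q_\tau$ is linear, and $\one^{\top}Q_\tau^{-1}\one$ is convex because it is a positive combination of exponentials. So the domain and the first term of $\mathcal G$ are geodesically convex.

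In the second term, project every replica onto $\one^\perp$ and put $\xi_t=Q^{-1/2}u_t$. Up to a linear function of $\tau$, this term is
\[
-\ln\int_{\R^n\otimes\one^\perp}\exp\Big(-\frac12\sum_t\xi_t\cdot e^{-\tau K}\xi_t\Big)\prod_aF\big((Q^{1/2}\xi)^a\big)\,d\xi .
\]
Its second derivative at $0$ is $\frac12\E\sum_t|K\xi_t|^2-\frac14\Var(\sum_t\xi_t\cdot K\xi_t)$, computed with the normalized integrand. The mean of $\xi$ is invariant under permutations of $t$ and lies in $\R^n\otimes\one^\perp$, so it vanishes. By Lemma \ref{B} the second derivative is positive.

Any two points of the domain are joined by a geodesic, so there is at most one stationary point, and its Hessian is positive definite. For existence, note that $F$ is bounded and integrable on $\one^\perp$. Thus $\E_Q\prod_aF(u^a)$ is at most a constant times each of $(\det Q)^{-(T-1)/2}$ and $(\max_aQ^{aa})^{-(T-1)/2}$. A weighted geometric mean of these bounds gives
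\[
e^{-\mathcal G(Q)}\le C(\max_aQ^{aa})^{-(T-N+n)/2}.
\]
Therefore $\mathcal G\to\infty$ at infinity, as it does at the boundary of the domain, and a minimizer exists. Being unique, it is invariant under permutations of the replicas.
\end{proof}

\subsection{The saddle point at real $n$ and its stability}

We return to the additive case. Given $x$, let $u$ have density proportional to $\gamma_\Delta(u-x)e^{-V(u)}$. We write $\E_x$ for this conditional average, and extend $\E$ to the pair $(x,u)$. Differentiation and integration by parts give
\begin{equation}\label{site}
\E_xu=p,\qquad s:=\Var_xu=\Delta(1-\Delta w),\qquad \E_xV'(u)=\theta,\qquad \Cov_x(V'(u),u)=\Delta w,
\end{equation}
and $\partial_\Delta\psi=(w-\theta^2)/2$. By Lemma \ref{B}, $0<\Delta w<1$, so both $p$ and $\theta$ are strictly increasing. Consequently every solution of \eqref{RS} has $q>\nu$. All derivatives of $\psi$ grow at most polynomially in $x$, which justifies the differentiations below.

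The density of $x$ is proportional to $e^{-W}$, where $W=n\psi+(x-m)^2/2q$, and $\E f'=\E fW'$ for smooth $f$ of polynomial growth. Put $d=\E w-n\E\theta^2$. When $\E\theta=0$, we obtain
\begin{equation}\label{ibp}
\E x=\E p=m,\qquad qd=\Cov(x,\theta)=\Cov(p,\theta)+\Delta\E\theta^2 .
\end{equation}

Let $L=\Delta+nq$ and $\ell=L-n\nu$, and define
\[
g_2=\frac{r(q-\nu)}{\Delta\ell}-\E\theta^2,\qquad g_1=\E w-\frac r\Delta+g_2 .
\]
In the coordinates $(R,q,m)$, where $R=\Delta+q$ is the self-overlap, we have
\begin{equation}\label{grad}
G_R=g_1,\qquad G_q=(n-1)g_2,\qquad G_m=2\E\theta .
\end{equation}
By \eqref{ibp}, the system \eqref{RS} is equivalent to $g_1=g_2=\E\theta=0$. It implies $\ell d=r$.

Replacing $V(u)$ by $V(m+\sqrt\Delta\,u)$ and $\nu$ by $\nu/\Delta$ moves any given solution to $\Delta=1$, $m=0$, and changes $G$ only by a constant. The next two lemmas concern a solution normalized in this way. We shall use the inequality
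\begin{equation}\label{dual}
\Var f\ge2\E f'\eta-\E\eta'^2-\E W''\eta^2 ,
\end{equation}
which holds for smooth $f,\eta$ of polynomial growth. It follows by expanding $\E(f-\E f-W'\eta+\eta')^2\ge0$. Equality holds for $\eta(x)=e^{W(x)}\int_x^\infty(f-\E f)e^{-W}$.

Introduce the coordinates $A=1/\Delta$, $S=q/(\Delta L)$ and $h=m/L$.

\begin{lemma}\label{curv}
Let $n\ge0$. Along a line through the solution with velocity $(\dot A,\dot S,\dot h)=(-2a,2b,e)$,
\[
\ddot G\ \ge\ 4(n-1)b^2\,\E[s(1-s)]+4L(L+1)(a+nb)^2\Cov(p,\theta).
\]
\end{lemma}

\begin{proof}
First let $n>0$. Put $\kappa=a+nb$, $B=1/L=A-nS$, and
\[
M_A(k)=\int e^{-V(u)-Au^2/2+ku}du,\qquad \Lambda=\ln\int M_A(k)^n\gamma_S(k-h)\,dk .
\]
Completing the square in \eqref{G}, with $k=Ax$, gives up to a constant
\[
nG=-(1-r)\big[(n-1)\ln A+\ln B\big]-r\ln(1-n\nu B)+nh^2/B-2\Lambda .
\]
The term $-r\ln(1-n\nu B)$ is convex along the line. Also $\dot B=-2\kappa$ and $1-r=\E s$. Hence
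\begin{equation}\label{Gdd}
n\ddot G\ge4\big[(n-1)a^2+\kappa^2L^2\big]\E s+2nLe^2-2\ddot\Lambda .
\end{equation}

Differentiating $e^\Lambda$ along the line applies the operator $\mathcal O=-2a\partial_A+b\partial_k^2+e\partial_k$ to $M_A^n$. For integer $n$, the ratios $\mathcal OM_A^n/M_A^n$ and $\mathcal O^2M_A^n/M_A^n$ are the first two moments of
\[
a\sum_ju_j^2+b\Big(\sum_ju_j\Big)^2+e\sum_ju_j ,
\]
where $u_1,\dots,u_n$ are independent with the law $\E_x$. The mean and variance of this sum are
\[
f=n(a+b)(s+p^2)+n(n-1)bp^2+nep\qquad\text{and}\qquad 2n(n-1)b^2s^2+n\Var_xY,
\]
where $Y=(a+b)u^2+(2(n-1)bp+e)u$. At fixed $x$ both ratios are polynomials in $n$, so these expressions hold for all real $n$. Thus
\[
\ddot\Lambda=\Var f+2n(n-1)b^2\E s^2+n\E\Var_xY .
\]

Now $f'=n\Cov_x(Y,u)$ and $W''=n(1-s)+1/q$. With the $\eta$ that gives equality in \eqref{dual},
\[
\ddot\Lambda=2n(n-1)b^2\E s^2+n\E\Var_x(Y+\eta u)-(n+1/q)\E\eta^2-\E\eta'^2 .
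\]
Lemma \ref{B} in one dimension gives $\Var_x(Y+\eta u)\le2(a+b)^2s+(\omega+\eta)^2$, where $\omega=2\kappa p+e$. The Poincar\'e inequality gives $\E\eta'^2\ge q^{-1}\Var\eta$. The terms containing $\eta$ therefore sum to at most
\[
2n\E\omega\eta-q^{-1}(\E\eta^2+\Var\eta)\le n^2q(\E\omega)^2+\tfrac12n^2q\Var\omega .
\]
By \eqref{ibp} we have $\E p=0$; this is where cash invariance enters. We conclude that
\[
\ddot\Lambda\le2n(n-1)b^2\E s^2+2n(a+b)^2\E s+nLe^2+2n(L+1)\kappa^2\E p^2 .
\]

Insert this into \eqref{Gdd}, and use $(n-1)a^2+\kappa^2=n(a+b)^2+n(n-1)b^2$ and $L^2-1=nq(L+1)$. The result is
\[
\ddot G\ge4(n-1)b^2\E[s(1-s)]+4(L+1)\kappa^2(q\E s-\E p^2).
\]
Finally $q\E s=q\E p'=q\E pW'=\E p^2+L\Cov(p,\theta)$, which proves the claim.

For a solution at $n=0$, keep $\Delta$ and $q$ fixed and let $n\downarrow0$. Adjust $m$ so that $\E\theta=0$, which is possible because $\partial_m\E\theta=\Cov(x,\theta)/q>0$. Define $r$ and $\nu$ by the other two equations in \eqref{RS}. The inequality then passes to the limit.
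\end{proof}

For $n>1$ this shows that the Hessian is positive definite. For $n<1$ we need a direction of negative curvature as well.

\begin{lemma}\label{neg}
For $0\le n\le1$, we have $\partial_qg_2>0$ at fixed $R$ and $m$.
\end{lemma}

\begin{proof}
The derivative is taken with $d\Delta=-dq$. Write $\mu=\E\theta^2$, $j=\E[\theta^2(1-w)]$ and $\tau=\mu/r$. Then $r=\E w=d+n\mu$ and $1/\ell=d/r=1-n\tau>0$. The first term of $g_2$ has derivative $r+2(1-n)\mu-n(1-n)\mu^2/r$. The heat equation for $\gamma_q$ and the formula for $\partial_\Delta\psi$ show that $\E\theta^2$ has derivative
\[
\E w^2+2(1-n)\E[\theta^2w]-\tfrac12n(1-n)\Var\theta^2 .
\]
Hence
\[
\partial_qg_2=\E[w(1-w)]+(1-n)\Big[2j+\frac n2\Var\theta^2-\frac{n\mu^2}r\Big].
\]
Apply \eqref{dual} with $f=\theta^2$ and $\eta=\tau\theta$. We have $\E w^2\le r$, $\E[\theta^2w]\le\mu$ and, by \eqref{ibp}, $\mu/q\le d$. So
\[
\Var\theta^2\ge4\tau(\mu-j)-\tau^2(r+n\mu+d)=2\mu^2/r-4\tau j .
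\]
The last bracket in $\partial_qg_2$ is therefore at least $2j(1-n\tau)\ge0$.
\end{proof}

\begin{proposition}\label{unique}
For every $n\ge0$, the system $g_1=g_2=\E\theta=0$ has exactly one solution, and its Jacobian there is invertible. The solution and $G$ are smooth in $n$. They are continuous under pointwise convergence of $V$ with $C_0$ fixed.
\end{proposition}

\begin{proof}
\emph{Invertibility.} Since $G_{mm}=2\Cov(x,\theta)/q>0$, we can eliminate $m$ near a solution. The Hessian form of the reduced action is the minimum of the full form over the $m$-direction, so it obeys the bound of Lemma \ref{curv}. By \eqref{grad}, its matrix in the coordinates $(R,q)$ and the Jacobian determinant of the reduced pair $(g_1,g_2)$ are
\[
\mathcal H=\begin{pmatrix}g_{1R}&(n-1)g_{2R}\\(n-1)g_{2R}&(n-1)g_{2q}\end{pmatrix},\qquad J=g_{1R}\,g_{2q}+(1-n)g_{2R}^2 .
\]
For $n>1$, Lemma \ref{curv} gives $(n-1)J=\det\mathcal H>0$.

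For $n\le1$, eliminating $m$ adds $(1-n)g_{2m}^2/G_{mm}\ge0$ to the derivative in Lemma \ref{neg}, so $g_{2q}>0$. The form $\mathcal H$ satisfies
\[
g_{2q}\,\mathcal H(\dot R,\dot q)=J\dot R^2-(1-n)(g_{2R}\dot R+g_{2q}\dot q)^2 .
\]
The left side is positive in the direction $a=1$, $b=0$ of Lemma \ref{curv}. Hence $J>0$.

\emph{A priori bounds.} We show that all solutions lie in a compact subset of $(0,\infty)^2\times\R$ that depends only on $n,r,\nu,C_0$.

Let $x$ have variance $\sigma^2$ and distribution function $P$. Its density is log-concave and hence at most $1/\sigma$. Since $P(x)$ is uniformly distributed, any function $0\le f\le1$ satisfies
\[
\int P(1-P)f\,dx\ge\sigma\,\E[P(1-P)f]\ge\sigma(\E f)^2/8 .
\]
In Hoeffding's identity, $\Cov(p,\Delta\theta)$ is the integral of $p'(x)\Delta w(x')$ against the kernel $P(x\wedge x')(1-P(x\vee x'))$. This kernel is at least the product of the values of $P(1-P)$ at $x$ and $x'$. Therefore
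\[
\Cov(p,\Delta\theta)\ge\sigma^2r^2(1-r)^2/64 .
\]
Since $\Cov(x,\Delta\theta)\le\sigma^2$, the third equation in \eqref{RS} gives $\nu<q\le64\nu r^{-2}(1-r)^{-2}$.

Next, \eqref{site} and \eqref{RS} give $\E[uV'(u)]=r+\nu d\le r+\nu r/\Delta$. On the other hand $uV'(u)\ge|u|/C_0-2C_0$. By log-concavity, $\E_x|u|\ge c\sqrt s\ge cs/\sqrt\Delta$, and $\E s=(1-r)\Delta$. Thus $\sqrt\Delta\le C(1+1/\Delta)$, and $\Delta\le C$.

It follows that $\psi$ satisfies \eqref{growth} with another constant. By convexity, $|\theta|\le C(1+|x|)$, and $\theta\operatorname{sign}x\ge1/C$ for $|x|\ge C$. Since $x$ has mean $m$ and variance at most $q\le C$, the equation $\E\theta=0$ forces $|m|\le C$. Then $\E\theta^2\le C$, and $r/\Delta=n\E\theta^2+\Cov(x,\theta)/q\le C$.

\emph{Conclusion.} Along the path $V_\tau=(1-\tau)u^2/2+\tau V$, the solutions stay in a compact set and are nondegenerate. By the implicit function theorem their number is constant. At $\tau=0$ the only solution is
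\begin{equation}\label{quadsol}
\Delta=\frac r{1-r},\qquad q=\frac\nu{1-r},\qquad m=0 .
\end{equation}
Smoothness in $n$ follows from the same theorem. Continuity in $V$ follows from compactness, dominated convergence and uniqueness.
\end{proof}

\subsection{Averaging over the samples}

We now prove Theorem \ref{main}(a), by a cavity argument of the kind used in \cite{Tal11,BCPS}. It shows that under the measure tilted by $Z^n$ the order parameters, which could a priori be random, satisfy \eqref{RS}. Proposition \ref{unique} then identifies them.

In this subsection $u_t$ includes $\epsilon$. Thus $u=\sqrt\nu y+X\hat v$, where $\hat v=(v,\sqrt N\epsilon)$ and $X$ has rows $(z_t,1)/\sqrt N$. We fix $n\ge0$. We must show that $(nT)^{-1}\ln\EE Z^n\to\varphi(n)/n$, where for $n=0$ the two sides are read as $T^{-1}\EE\ln Z$ and $\varphi'(0)$.

\medskip\noindent\emph{Step 1: the variance.} Let $D=\det(X^\top X)$, and let $y_\perp$ be the component of $y$ orthogonal to the range of $X$. Then $|y_\perp|^2\sim\chi^2_{T-N-1}$ is independent of $X$. Also $D$ is distributed as $(T/N)\prod_{i=1}^N(\chi^2_{T-i}/N)$, with independent factors. For $V=u^2/2$,
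\[
Z=N^{-1/2}(2\pi)^{(N+1)/2}D^{-1/2}e^{-\nu|y_\perp|^2/2}.
\]
Hence $T^{-1}\ln\EE Z^n$ converges to
\begin{equation}\label{quad}
\frac n2\big[r\ln(2\pi er)+(1-r)\ln(1-r)\big]-\frac{1-r}2\ln(1+n\nu),
\end{equation}
and $T^{-1}\EE\ln Z$ converges to its derivative at $0$. This is \eqref{phi} evaluated at \eqref{quadsol}.

For general $V$, we have
\begin{equation}\label{sandwich}
e^{-CT-C|y_\perp|^2}D^{-1/2}\le Z\le e^{CT}D^{-1/2}.
\end{equation}
The lower bound follows from \eqref{growth}. For the upper bound, the Cauchy--Binet formula gives an $(N+1)$-minor of $X$ whose square is at least $2^{-T}D$. Integrate in the corresponding variables $u_t$, and bound the other factors by $\sup e^{-V}$. Consequently $|\ln\EE Z^k|\le C_kT$ for each $k\ge0$ and large $T$, and $\EE(\ln Z)^2\le CT^2$.

\medskip\noindent\emph{Step 2: the cavity computation.} Assume for now that $V\ge0$ is smooth, with $0<c\le V''\le C$.

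Let $\Omega_t$ be the following event: after observation $t$ is deleted, $X$ has all its singular values in $[\delta,1/\delta]$ and $|y|^2\le T/\delta$. Put $\Omega=\bigcap_t\Omega_t$. For any $K$, we have $\PP(\Omega^c)\le e^{-KT}$ once $\delta$ is small. Indeed, the corresponding bound for the extreme singular values of a Gaussian matrix with aspect ratio below one is standard \cite{CD}. The constant column is handled by centering the other columns.

By Step 1 and the Cauchy--Schwarz inequality, for large $K$ we may restrict all sample averages to $\Omega$ without changing the limits. Let $\PP_n$ be the probability measure proportional to $Z^n\mathbf 1_\Omega\,\PP$. Let $\langle\cdot\rangle$ be the Gibbs average, and put
\[
\omega=(\Delta_N,q_N,m_N)=\Big(\frac{\langle|v-\langle v\rangle|^2\rangle}N,\ \nu+\frac{|\langle v\rangle|^2}N,\ \langle\epsilon\rangle\Big).
\]

Primes will refer to the system without observation $T$. Thus $Z=Z'\zeta$, where $\zeta=\langle e^{-V(u_T)}\rangle'\le1$. Let $\PP_n'$ be proportional to $Z'^n\PP$. Under this measure $(y_T,z_T)$ is standard normal and independent of the other data, and $\PP'_n(\Omega)\to1$.

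On $\Omega_T$ the Hessian of the cavity Hamiltonian in $\hat v$ lies between two positive constants, and its gradient at $0$ is $O(\sqrt N)$. So the Poincar\'e inequality holds with a bounded constant, the covariance of $\hat v$ is bounded below by the Cram\'er--Rao inequality, and $\langle|\hat v|^{2k}\rangle'\le C_kN^k$. In particular $\omega'$ lies in a fixed compact subset of $(0,\infty)^2\times\R$. The variables $\epsilon$, $|v|^2/N$ and $v^1\cdot v^2/N$ have cavity variance $O(1/N)$. So do the last two with $v$ replaced by $\dot v=v-\langle v\rangle'$.

Let $x=\langle u_T\rangle'$, and write $\dot\epsilon=\epsilon-m_N'$. Averaging over the last observation gives
\begin{align*}
\EE_T\langle e^{ik(u_T-x)}\rangle'&=\big\langle e^{-k^2|\dot v|^2/2N+ik\dot\epsilon}\big\rangle',\\
\EE_T\big|\langle e^{ik(u_T-x)}\rangle'\big|^2&=\big\langle e^{-k^2|\dot v^1-\dot v^2|^2/2N+ik(\epsilon^1-\epsilon^2)}\big\rangle' .
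\end{align*}
On $\Omega_T$ these equal $e^{-k^2\Delta_N'/2}+o(1)$ and $e^{-k^2\Delta'_N}+o(1)$. The cavity law of $u_T-x$ therefore approaches $\mathcal N(0,\Delta_N')$ in probability. Given the cavity data, $x\sim\mathcal N(m_N',q_N')$, so $x$ is tight. For every continuous $f$ of polynomial growth, it follows that
\begin{equation}\label{cav}
\zeta-e^{-\psi(x)}\to0,\qquad \langle f(u_T)\rangle-\E_xf(u)\to0
\end{equation}
in $\PP_n'$-probability, where $\psi$ and $\E_x$ are taken with $\Delta=\Delta_N'$.

In particular $1/\zeta$ is tight, and this has two consequences. First, the density of $\PP_n$ with respect to $\PP_n'$, which is proportional to $\zeta^n\mathbf 1_\Omega$, is bounded. Second, $\omega-\omega'\to0$ in probability, because the Gibbs measure has density at most $1/\zeta$ with respect to the cavity measure.

Reweighting by $e^{-V(u_T)}$ can only decrease the moments of $V(u_T)$, so $\langle V(u_T)^k\rangle\le\langle V(u_T)^k\rangle'$. Hence all moments $\EE_n\langle|u_T|^k\rangle$ are bounded, and so are those of $y_T$. This provides the uniform integrability used below.

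Pass to a subsequence along which the $\PP_n$-law of $\omega$ converges, and call the limit $(\Delta,q,m)$. By \eqref{cav}, the limiting law of $x$ given $(\Delta,q,m)$ has density proportional to $e^{-n\psi(x)}\gamma_q(x-m)$. Given also $x$, the variable $\sqrt\nu y_T$ has mean $\nu(x-m)/q$.

Integration by parts in $\hat v$ gives three exact identities for each sample:
\[
\sum_t\langle V'(u_t)\rangle=0,\qquad \sum_t\big\langle V'(u_t)(u_t-\langle u_t\rangle)\big\rangle=N+1,\qquad \sum_t\langle V'(u_t)\rangle\big(\langle u_t\rangle-\sqrt\nu y_t\big)=0 .
\]
Multiply each of them by a bounded continuous function of $\omega$, and average under $\PP_n$. By symmetry every term can be replaced by the one with $t=T$. Using \eqref{site} and \eqref{cav}, we find that almost surely
\[
\E\theta=0,\qquad\Delta\E w=r,\qquad \E\big[\theta\,(p-\nu(x-m)/q)\big]=0 .
\]
These are the equations \eqref{RS}. By Proposition \ref{unique}, $\omega$ converges to their unique solution, and $\EE_n\langle f(u_T)\rangle\to\E f(u)$.

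Apply this to $V_\tau=(1-\tau)u^2/2+\tau V$, noting that $\Omega$ can be chosen independently of $\tau$. We obtain
\[
\frac d{d\tau}\frac1{nT}\ln\EE[Z^n\mathbf 1_\Omega]=-\EE_n\big\langle V(u_T)-u_T^2/2\big\rangle\ \longrightarrow\ -\E\big[V(u)-u^2/2\big],
\]
with a bound uniform in $\tau$. For $n=0$ the quantity being differentiated is $T^{-1}\EE[\ln Z\mid\Omega]$. Since $G$ is stationary at the solution, the limit equals $-\frac12dG/d\tau$. Integrating in $\tau$ and using Step 1 proves (a) for smooth, uniformly convex $V$ with bounded $V''$.

\medskip\noindent\emph{Step 3: general $V$.} Convexity and \eqref{growth} give $|V'(u)|\le C(1+|u|)$. Take the Moreau envelope of $V$ with parameter $\delta$, mollify it at scale $\delta$, and add $\delta u^2$. The result $V^\delta$ is covered by Step 2, after the addition of a constant. It satisfies \eqref{growth} uniformly in $\delta\le1$, and $|V-V^\delta|\le C\delta(1+u^2)$.

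Let $Z_K$ be the part of \eqref{Z} with $|u|^2\le KT$. Put $\sigma^2=\nu+|v|^2/N$. Averaging over the sample and integrating over $\epsilon$ gives
\[
\EE(Z-Z_K)\le e^{CT}\int dv\,\sigma^{1-T}\int_{|u|^2>KT}\exp\Big(-c|u|_1-\frac{|u-\bar u\one|^2}{2\sigma^2}\Big)du .
\]
In polar coordinates, the region $\sigma^2>\sqrt K$ contributes at most $e^{CT}K^{-(T-N-1)/4}$. If $|u|^2>KT$, then either $|u-\bar u\one|^2>KT/2$ or $|u|_1>T\sqrt{K/2}$. So the remaining region contributes at most $e^{CT-c\sqrt KT}$.

For any $K'$, we therefore have $\EE(Z-Z_K)\le e^{-K'T}$ once $K$ is large, uniformly in $\delta$. The same holds for $\EE(Z-Z_K)^n$ with $n>0$. For $n\le1$ this follows from Jensen's inequality, and for $n>1$ from $(Z-Z_K)^n\le(Z-Z_K)^{1/2}Z^{n-1/2}$ and the Cauchy--Schwarz inequality.

By \eqref{sandwich}, we can fix $K$ so that $\EE Z^n\le2^{n+1}\EE Z_K^n$, and so that $Z\le2Z_K$ with probability tending to one. The truncated partition functions of $V$ and $V^\delta$ differ by a factor of at most $e^{C\delta(1+K)T}$. Thus their normalized free energies differ by $O(\delta)+o(1)$; for $n=0$ we also use $\EE(\ln Z)^2\le CT^2$. Letting $\delta\to0$ and using the continuity in Proposition \ref{unique} completes the proof of Theorem \ref{main}(a). \qed

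\subsection{The analytic continuation}

We turn to Theorem \ref{main}(b), so $V$ is now Lipschitz.

\medskip\noindent\emph{Near the real axis.} We have
\[
e^{V(x)-\psi(x)}=\int\gamma_\Delta(\xi)\,e^{V(x)-V(x+\xi)}d\xi ,
\]
and the last factor lies between $e^{-C|\xi|}$ and $e^{C|\xi|}$. For complex $\Delta$ near a positive number, the integral is therefore bounded and stays away from zero in the right half-plane, uniformly in $x$. Derivatives of $e^{-\psi}$ in $x$ can be put on $\gamma_\Delta$.

It follows that $\psi-V$ and all $x$-derivatives of $\psi$ are holomorphic in $\Delta$ and bounded uniformly in $x$. By Cauchy's estimates, so are their $\Delta$-derivatives. Hence $G,g_1,g_2$ and $\E\theta$ are holomorphic in $(n,\Delta,q,m)$ near each real solution. By Proposition \ref{unique} and the holomorphic implicit function theorem, $\varphi$ is holomorphic near $[0,\infty)$.

\medskip\noindent\emph{The half-plane.} Let $x_0(\Delta)$ be the minimizer of $\psi$. We first find $\Delta_\infty$ such that $\Delta w(x_0)=r$. By \eqref{site}, $\Delta w\le C\sqrt\Delta$, which tends to $0$ with $\Delta$. At $x_0$ we have $\theta=0$, so $\E_x[uV'(u)]=\Delta w<1$. This bounds $\E_x|u|$ and hence, by log-concavity, $s$. Thus $\Delta w(x_0)=1-s/\Delta\to1$ as $\Delta\to\infty$, and $\Delta_\infty$ exists by continuity. We rescale so that $\Delta_\infty=1$, and write $\psi_0,\theta_0,w_0,x_0$ for the quantities at this value.

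For $f$ in a bounded subset of the Schwartz space, and uniformly in $\operatorname{Re}n>0$,
\begin{equation}\label{laplace}
\int e^{-n(\psi_0(x)-\psi_0(x_0))}f(x)\,dx=\Big(\frac{2\pi}{nw_0(x_0)}\Big)^{1/2}\big(f(x_0)+O(1/|n|)\big).
\end{equation}
To see this, substitute $\psi_0(x)-\psi_0(x_0)=t^2/2$. This preserves the Schwartz class, because $\theta_0$ is bounded away from zero at infinity and all its derivatives are bounded. Then apply Parseval's formula and $|e^{-k^2/2n}-1|\le k^2/(2|n|)$.

Set $\Delta=1+\lambda/n$, and let $(\lambda,q,m)$ range over a compact subset of $\mathbb C^3$ with $\operatorname{Re}q>0$. Then $e^{-n\psi}\gamma_q(x-m)=e^{-n\psi_0}f_n$, where, as $|n|\to\infty$,
\[
f_n\to f_\infty=e^{-\lambda\partial_\Delta\psi_0}\,\gamma_q(x-m)
\]
uniformly in the Schwartz topology. By \eqref{laplace}, the average $\E$ is well defined for large $|n|$, and it converges to evaluation at $x_0$.

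For real $n>0$, integration by parts gives $nqd=1-\E(x-m)^2/q$. So \eqref{RS} is equivalent to
\begin{equation}\label{largen}
\E x-m=0,\qquad \frac{q-\nu+\Delta/n}{q}\Big(1-\frac{\E(x-m)^2}q\Big)-r=0,\qquad n(\Delta\E w-r)=0,
\end{equation}
the middle equation being $\ell d=r$. The first two left sides converge to $x_0-m$ and $(1-\nu/q)(1-(x_0-m)^2/q)-r$.

For the third, write $w_0-r=k\theta_0$. The function $k$ is smooth with bounded derivatives, and $k(x_0)=w_0'/w_0$, evaluated at $x_0$. We have
\[
n\int k\theta_0\,e^{-n\psi_0}f_n\,dx=\int(kf_n)'e^{-n\psi_0}dx .
\]
So the third left side converges to $k'+kf_\infty'/f_\infty+\lambda\,\partial_\Delta(\Delta w)$, evaluated at $x_0$. At this point $\partial_\Delta\theta=w_0'/2$ and $\partial_\Delta w=w_0''/2-w_0^2$. The limit is therefore
\[
c_*\lambda+k'(x_0)-k(x_0)\frac{x_0-m}q,\qquad 2c_*=\Big[2w_0(1-w_0)+w_0''-\frac{w_0'^2}{w_0}\Big]_{x=x_0}.
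\]

The second, third and fourth cumulants of $u$ under $\E_x$ are $1-w_0$, $-w_0'$ and $-w_0''$. Lemma \ref{B} with $K=1$ thus reads
\[
2w_0(1-w_0)+w_0''+2ew_0'+e^2w_0>0 .
\]
Taking $e=-w_0'/w_0$ shows that $c_*>0$.

The limiting system has the real zero $m=x_0$, $q=\nu/(1-r)$, $\lambda=-k'(x_0)/c_*$, and its Jacobian there is triangular and invertible. Uniform convergence of holomorphic maps implies convergence of their derivatives. So, for some $n_0$ and all $\operatorname{Re}n>n_0$, the system \eqref{largen} has exactly one zero in a small ball around this point, and the zero depends holomorphically on $n$. For real $n$ it is real, by symmetry under conjugation. It is then the solution of Proposition \ref{unique}.

Substituting it into \eqref{G} and \eqref{phi}, and using \eqref{laplace} to choose the logarithm, extends $\varphi$ holomorphically to the half-plane, with
\[
\varphi(n)=\Big[\frac r2\ln(2\pi e)-\psi_0(x_0)\Big]n-\frac{1-r}2\ln n+O(1).
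\]
Undoing the rescaling changes only the coefficient of $n$.

Carlson's theorem \cite{Boas} states that a function which is holomorphic and $O(e^{\tau|n|})$ in a closed right half-plane, with $\tau<\pi$, and vanishes at the integers there, is identically zero. By part (a) it applies to $\tilde\varphi-\varphi$. The remaining assertions follow from part (a) and the analyticity near $[0,\infty)$. \qed

\section{Convexity alone is not enough}

In this section there is no variable $\epsilon$, the $u_t$ are given by \eqref{ut}, and $Z=\int e^{-H}dv$. Let $\hat\sigma^2=T^{-1}\sum_t(u_t-\bar u)^2$ be the sample variance.

\begin{theorem}\label{counter}
\emph{(a)} Let $\nu(1-r)>1$. Let $Z_0$ and $Z_1$ belong to the convex objectives
\[
H_0=T\hat\sigma^2/2,\qquad H_1=H_0+T(\hat\sigma^2-1)_+ .
\]
Then $\EE Z_1^n/\EE Z_0^n\to1$ for every $n\ge1$, but
\[
\limsup T^{-1}\EE\ln Z_1<\lim T^{-1}\EE\ln Z_0 .
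\]

\emph{(b)} Let $r=1/100$, $\nu=1$ and $H=\sum_t\operatorname{dist}(u_t,[0,b])$. If $b$ is large, no subsequential limit of $n\mapsto T^{-1}\ln\EE Z^n$ is differentiable throughout $(0,1)$.
\end{theorem}

The objective $H_1$ is translation invariant but not additive. By Theorem \ref{finite} it has a unique, stable, replica symmetric saddle point for every integer $n$. Its integer moments have the continuation \eqref{quad}, and this continuation gives the wrong free energy. The objective in (b) is additive and Lipschitz but not translation invariant, and no analytic function describes its moments.

\begin{proof}
(a) Under the Gibbs measure of $H_0$, the variable $T\hat\sigma^2-\nu|y_\perp|^2$ has the law $\chi_N^2$, whatever the sample. Tilting the sample by $Z_0^n$ gives $|y_\perp|^2$ the law of $\chi^2_{T-N-1}/(1+n\nu)$. Under this tilt, therefore,
\[
\hat\sigma^2\to r+\frac{(1-r)\nu}{1+n\nu}<1\qquad\text{for }n\ge1 .
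\]
The ratio $\EE Z_1^n/\EE Z_0^n$ is the tilted average of $\langle e^{-T(\hat\sigma^2-1)_+}\rangle^n$, so it tends to one. On the other hand $Z_1\le Z_0\exp(T-\nu|y_\perp|^2)$ for every sample. So the quenched values differ by at least $\nu(1-r)-1>0$.

(b) Let $\phi$ be a subsequential limit on $[0,2]$. It is convex, and $\phi(0)=0$. All constants below are independent of $b\ge2$. We need three bounds.

First, restrict the first moment to $1+|v|^2/N\le b^2$. There each $u_t$ lies in $[0,b]$ with probability at least $1/3$, so $\phi(1)\ge r\ln b-C$. The Cauchy--Binet argument for \eqref{sandwich} gives $\phi(2)\le2r\ln b+C$. By convexity,
\begin{equation}\label{low}
\phi(n)\ge nr\ln b-C_1\qquad(0\le n\le1).
\end{equation}

Second, $H\le\sum_t|u_t|$, and Jensen's inequality gives $\phi(n)\ge-C_2n$.

Third, consider $\min_{|v|=1}\sum_t(z_t\cdot v)_-$. It is a $\sqrt T$-Lipschitz function of the data. By symmetrization and contraction \cite{LT}, its mean is at least $T/\sqrt{2\pi}-2\sqrt{NT}$. With probability at least $1-e^{-cT}$ it therefore exceeds $T/10$, and also $|y|_1\le T$. On this event $H\ge T|v|/(10\sqrt N)-T$, so that
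\begin{equation}\label{tail}
\PP(\ln Z\ge C_3T)\le e^{-cT}.
\end{equation}
H\"older's inequality now gives $\phi(n)\le\max\{C_3n,\ n\phi(1)-c(1-n)\}$ for $n\le1$. Hence $\phi'(0+)\le C_3$.

Suppose that $\phi$ is differentiable on $(0,1)$, and let $n_1=2C_1/(r\ln b)$. For large $b$, \eqref{low} gives $\phi'(n_1)\ge\frac12r\ln b>C_3+1$. So $\phi'(n_*)=C_3+1$ for some $n_*\in(0,n_1)$. By Chernoff's bound, $T^{-1}\ln Z$ converges to $C_3+1$ under the measure tilted by $Z^{n_*}$. With \eqref{tail} this yields
\[
-C_2n_*\le\phi(n_*)\le(C_3+2)n_*-c .
\]
Thus $n_*$ is bounded below independently of $b$. This contradicts $n_*<n_1$ when $b$ is large.
\end{proof}

\section{Summary}

For additive, cash invariant convex risk measures with a Lipschitz loss, each step of the replica method is now a theorem. The integer moments are governed by a unique replica symmetric saddle point. Their growth rates have a unique continuation in Carlson's class, this continuation gives all positive real moments, and its derivative at the origin gives the quenched free energy. For losses of up to quadratic growth the formula for the moments remains valid and is smooth in $n$, although we have not proved analyticity. The conjecture of \cite{VCK} thus holds for ES, the absolute deviation and the variance. It fails for general convex objectives, because convexity in the portfolio does not prevent the rare samples that dominate the integer moments from being in a different phase from the typical ones.

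The return constraint is essential for ES. Without it, a sample contains an apparent arbitrage with positive probability, and every moment $\EE Z^n$ with $n>0$ is infinite. Our proofs also use Gaussian returns and unrestricted short selling. Whether the continuation remains valid under a regularizer or a ban on short positions is open.

\end{document}
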